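# A short proof of deep neural collapse in Deep RFM

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Neural Collapse (DNC) is the tendency of deep representations to merge each class into one point and to arrange these points symmetrically. Beaglehole, Súkeník, Mondelli and Belkin (2024) explain it through the average gradient outer product (AGOP). Their main theorem states that a Deep Recursive Feature Machine (Deep RFM) with linearized kernels approaches collapse exponentially fast in depth. In this work, we replace their local perturbation analysis by a single use of the resolvent identity. The proof takes a few lines and needs no condition on the size of the classes. It also reveals that the scaling constant printed with the original theorem is miscalculated, and that the stated error term is false for that constant. With the constant corrected, we prove the stated inequality under a weaker hypothesis, and an exact choice of constant removes the error term. With the constant left as printed, we prove exponential convergence to exact collapse, at a different overall scale.

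## 1 Introduction

Trained classifiers often represent their training data in a very simple way. Samples with the same label receive nearly the same feature vector, and the class means form an orthogonal or simplex frame. This is Neural Collapse (NC) (Papyan et al., 2020), and its progression through the layers is called Deep Neural Collapse (DNC). Most explanations of it treat the features as free optimization variables.

Beaglehole et al. (2024) proposed an explanation that starts from the data. They study Deep RFM, in which each layer fits a kernel predictor, transforms the data by that predictor's AGOP, and applies a random feature map. Their main result (Theorem 5.3 there) says that, for linearized kernels, each layer shrinks the distance to the collapsed Gram matrix by a constant factor, up to a second-order error.

Their proof expands a layer around the collapsed matrix. It uses the Woodbury formula three times, truncates a Neumann series, and tracks the remainders. The expansion is controlled only near collapse, so a separate argument is needed to show that the first layer lands there.

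In this paper, we subtract the outputs of a layer on two inputs, with no expansion. The resolvent identity bounds the difference for all positive semi-definite inputs at once. It then remains to evaluate the layer on the collapsed matrix, which is a scalar computation (Section 4.1).

That computation shows that the original statement needs a correction. Its scaling constant comes from an arithmetic slip, and with this constant the inequality fails (Proposition 4.2). One can either correct the constant, or keep it and rescale the target. We prove both versions from the same lemma. We also give a short proof of the second theorem of Beaglehole et al. (2024), on kernel learning (Section 4.2).

In summary, we show that *(i)* the corrected main theorem follows from one global Lipschitz bound, under weaker assumptions, and *(ii)* exponential collapse holds for every positive scaling constant and all class sizes, with no residual error.

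## 2 Related work

**Neural collapse.** The unconstrained features model (Mixon et al., 2020; Lu and Steinerberger, 2022) derives collapse from optimality. Tirer and Bruna (2022) obtain orthogonal class means in this model for the squared loss, and Súkeník et al. (2023) treat many layers. Our argument for Section 4.2 follows the usual pattern of this literature, a Cauchy–Schwarz lower bound followed by its equality case. He and Su (2022) observed geometric progress toward collapse across the layers of trained networks.

**AGOP feature learning.** RFM is due to Radhakrishnan et al. (2024), and Deep RFM to Beaglehole et al. (2023). The closest work to ours is Beaglehole et al. (2024). The model, the formula for one layer, and the idea of contracting toward the label Gram matrix are theirs, and we know of no other proof of their theorem. Cheng et al. (2026) analyze a different recursion, regularized linear RFM, through scalar spectral dynamics and a local contraction estimate. The resolvent identity $B^{-1}-A^{-1}=A^{-1}(A-B)B^{-1}$, which drives our proof, is classical.

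## 3 Background and definitions

### 3.1 Notation

There are $N$ samples in $K$ classes of sizes $n_1,\dots,n_K\ge1$. Unless stated otherwise, all classes have the same size $n$, as in Beaglehole et al. (2024). The one-hot labels are the columns of $Y\in\mathbb R^{K\times N}$, and
$$P=Y^\top Y .$$
For equal classes, the only non-zero eigenvalue of $P$ is $n$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and p.s.d. for symmetric positive semi-definite.

### 3.2 Deep RFM

The AGOP of a predictor with Jacobian $J(x)$ is $\frac1N\sum_i J(x_i)^\top J(x_i)$. Let the columns of $X_l$ be the inputs to layer $l$, so that $X_1$ is the dataset.

We use the model of Beaglehole et al. (2024, Section 5.1 and Appendix C.1), which is motivated by the linearization of kernel matrices in high dimension (El Karoui, 2010). On data $X$, the predictor has kernel matrix $X^\top X+\lambda I$, and the random feature map has kernel matrix $X^\top X+\mu I$. Here $\lambda\ge0$ and $\mu>0$ are their two perturbation parameters.

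Ridgeless regression gives the coefficients $\alpha_l=Y(X_l^\top X_l+\lambda I)^{-1}$. In this model only the linear part of the kernel contributes to gradients, so the AGOP is $M_l=X_l\alpha_l^\top\alpha_lX_l^\top$. For a scaling constant $\kappa>0$, the layer forms $\tilde X_{l+1}=\kappa^{-1/2}M_l^{1/2}X_l$ and then applies the feature map. With $G_l=\tilde X_l^\top\tilde X_l$, this reads
$$G_{l+1}=\kappa^{-1}X_l^\top M_lX_l,\qquad X_{l+1}^\top X_{l+1}=G_{l+1}+\mu I. \tag{1}$$

We only ask that the first layer be defined, that is, that $X_1^\top X_1+\lambda I$ be invertible. This holds whenever $\lambda>0$. It also holds under the original assumption that $X_1^\top X_1$ has smallest eigenvalue at least $\mu$.

For p.s.d. $G$, define
$$R_G=\big(G+(\mu+\lambda)I\big)^{-1},\qquad S_G=I-\lambda R_G,\qquad F(G)=\kappa^{-1}S_GPS_G .$$
If $X_l^\top X_l=G+\mu I$, then $\alpha_lX_l^\top X_l=YS_G$, and so $G_{l+1}=F(G)$. By (1),
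$$G_{l+1}=F(G_l)\qquad\text{for all } l\ge2. \tag{2}$$

### 3.3 Deep Neural Collapse

Features satisfy **DNC1** if they are constant on each class, and the orthogonal form of **DNC2** if their class means are orthogonal and of equal positive length. Both hold exactly when the Gram matrix is a positive multiple of $P$. More generally, a Gram matrix $Y^\top\operatorname{diag}(t_1,\dots,t_K)Y$ with all $t_c>0$ gives DNC1, and gives DNC2 once the features are normalized.

## 4 Theoretical results for DNC in Deep RFM

We first treat the recursion (2), and then the kernel learning problem.

### 4.1 Asymptotic analysis

Theorem 5.3 of Beaglehole et al. (2024) asserts that there is a universal $C>0$ such that, for $0<\epsilon\le1$ and all layers $l\ge2$,
$$\lambda\le\frac{C\mu\,(1-\epsilon)}{2(1+\mu^{-1})\,n}\quad\Longrightarrow\quad\|G_{l+1}-P\|\le(1-\epsilon)\|G_l-P\|+O(\lambda^2\mu^{-2}). \tag{3}$$
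The remainders in their proof absorb factors of $P$, so the implied constant there depends on $n$.

Their $\kappa$ is designed to cancel the first-order shrinkage of $P$. It is $1-2\lambda a$, where $a$ is the scalar with $(P+\mu I)^{-1}P=aP$. Their proof evaluates $a$ as $1+\mu^{-1}$, but $P^2=nP$ gives $a=(n+\mu)^{-1}$. We therefore distinguish the printed constant, its corrected value, and the exact constant that the latter approximates:
$$\kappa_0=1-2\lambda(1+\mu^{-1}),\qquad \kappa_1=1-\frac{2\lambda}{n+\mu},\qquad \kappa_*=\Big(1+\frac{\lambda}{n+\mu}\Big)^{-2}.$$

We can now state the main theorem. The proofs for this subsection are in Appendix A.1.

**Theorem 4.1 (Exponential collapse in Deep RFM).** *Let $0<\epsilon\le1$ and $\lambda\le\mu(1-\epsilon)/4$. For any dataset and every layer $l\ge2$,*
$$\|G_{l+1}-P\|\le(1-\epsilon)\|G_l-P\|+\begin{cases}0&\text{if }\kappa=\kappa_*,\\[4pt] \dfrac{6n\lambda^2}{(n+\mu)^2}&\text{if }\kappa=\kappa_1.\end{cases}$$
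*In particular, (3) holds for both constants, with $C=1/2$.*

The hypothesis involves only the ratio $\lambda/\mu$. It allows $\lambda$ to be larger than in (3) by the factor $(1+\mu^{-1})n$.

The idea of the proof is that the feature map adds $\mu I$ to every Gram matrix. All resolvents are therefore bounded by $1/\mu$, however far the data are from collapse. This gives $\|F(G)-F(P)\|\le\frac{2\lambda}{\kappa\mu}\|G-P\|$ for every p.s.d. $G$. Since $F(P)=(\kappa_*/\kappa)P$, the triangle inequality finishes the proof.

The same two facts show that the correction cannot be avoided.

**Proposition 4.2 (The printed constant leaves a first-order error).** *Fix $K,n,\mu$ and $0<\epsilon<1$. Take $X_1=(P+\mu I)^{1/2}$ and $\kappa=\kappa_0$. For all sufficiently small $\lambda>0$,*
$$\|G_3-P\|\ge(1-\epsilon)\|G_2-P\|+\epsilon n\lambda .$$

This dataset has dimension $N$, and its Gram matrix has smallest eigenvalue at least $\mu$, so it meets the original assumptions. Hence (3) fails for $\kappa_0$, whatever $C$ is, even if the implied constant depends on $K,n,\mu$ and $\epsilon$.

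Only the scale of the limit is at fault. The next result covers $\kappa_0$ whenever it is positive, as it must be for (1) to make sense. It also covers unequal classes.

**Theorem 4.3 (Any scaling, any class sizes).** *Let $\kappa>0$ and $\lambda<\mu/2$, and let the class sizes be arbitrary. There are numbers $t_c>0$, depending only on $n_c,\kappa,\lambda,\mu$, such that $Q=Y^\top\operatorname{diag}(t_1,\dots,t_K)Y$ satisfies, for any dataset and every $l\ge2$,*
$$\|G_{l+1}-Q\|\le\frac{2\lambda}{\mu}\,\|G_l-Q\| .$$
*For equal classes, $Q$ is a positive multiple of $P$.*

Under the hypothesis of (3) with $C=1/2$, the factor $2\lambda/\mu$ is at most $1-\epsilon$. Thus the conclusion that Beaglehole et al. (2024) draw from their theorem, exponential convergence to DNC1 and DNC2, holds for their unmodified iteration and with no error term.

### 4.2 Parametrized kernel ridge regression

Beaglehole et al. (2024) also obtain collapse by optimizing over the kernel. For a ridge parameter $\gamma>0$, they minimize
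$$\mathcal L(A,k)=\|Y-Ak\|_F^2+\gamma\operatorname{tr}(kA^\top A) \tag{4}$$
over $A\in\mathbb R^{K\times N}$ and p.s.d., entrywise non-negative $k\in\mathbb R^{N\times N}$ with unit diagonal. Their Theorem 5.4 identifies the optimum for equal classes, using an eigendecomposition, Jensen's inequality and the Perron–Frobenius theorem. Splitting (4) into one term per sample avoids all three and gives slightly more (see Appendix A.2).

**Theorem 4.4.** *For arbitrary class sizes, with or without the non-negativity constraint, the unique optimal kernel matrix in (4) is $k=P$.*

## 5 Conclusion

Collapse in linearized Deep RFM follows from two facts. When $\lambda/\mu$ is small, a layer pulls every p.s.d. matrix toward its fixed point, and that fixed point is collapsed. The scaling constant sets only the lengths of the limiting class means. Like the original theorem, these results concern the linearized model (1), and they do not bound the error of that linearization.

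## A Proofs

### A.1 Asymptotic results

**Lemma A.1.** *For all p.s.d. $G$ and $H$, and arbitrary class sizes,*
$$\|F(G)-F(H)\|\le\frac{2\lambda}{\kappa\mu}\,\|R_HP\|\,\|G-H\| .$$

*Proof.* Let $D=S_G-S_H$. Then
$$D=\lambda R_G(G-H)R_H,\qquad \kappa\big(F(G)-F(H)\big)=DP\,S_G+S_H\,(DP)^\top,$$
by the resolvent identity and the symmetry of $D$ and $P$. Since $G$ and $H$ are p.s.d., we have $\|S_G\|,\|S_H\|\le1$ and $\|R_G\|\le1/\mu$. Hence
$$\kappa\|F(G)-F(H)\|\le2\|DP\|\le\frac{2\lambda}{\mu}\|G-H\|\,\|R_HP\|.\qquad\square$$

*Proof of Theorem 4.1.* Put $x=\lambda/(n+\mu)$. The only non-zero eigenvalue of $P$ is $n$, so $\|R_PP\|\le1$ and $S_PP=P/(1+x)$. Thus $F(P)=(\kappa_*/\kappa)P$. For any $\kappa>0$, Lemma A.1 with $H=P$ and the triangle inequality give
$$\Big|\,\|G_{l+1}-P\|-b\,\Big|\le\frac{2\lambda}{\kappa\mu}\|G_l-P\|,\qquad b:=\|F(P)-P\|=\frac{n\,|\kappa_*-\kappa|}{\kappa}. \tag{5}$$
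Moreover,
$$\kappa_*-\kappa_1=\frac{x^2(3+2x)}{(1+x)^2}\in[0,3x^2]. \tag{6}$$
By hypothesis $x\le1/4$, so $\kappa_*\ge\kappa_1\ge1/2$. For either constant, the factor in (5) is therefore at most $4\lambda/\mu\le1-\epsilon$. Finally, $b=0$ for $\kappa=\kappa_*$, and $b\le6nx^2$ for $\kappa=\kappa_1$. $\square$

This completes the proof of the main theorem. The remaining proofs concern the supplementary statements.

*Proof of Proposition 4.2.* Take $\lambda>0$ so small that $\kappa_0>0$ and $2\lambda/(\kappa_0\mu)\le\epsilon/2$. Since $X_1^\top X_1=P+\mu I$, we have $G_2=F(P)$, so $\|G_2-P\|=b$. By (5),
$$\|G_3-P\|\ge b-\tfrac{\epsilon}{2}b=(1-\epsilon)\|G_2-P\|+\tfrac\epsilon2 b .$$
By (6), $\kappa_*\ge\kappa_1\ge1-2\lambda/\mu=\kappa_0+2\lambda$. As $\kappa_0\le1$, this gives $b\ge2n\lambda$. $\square$

*Proof of Theorem 4.3.* For each class size $n_c$, choose $z_c>0$ with
$$\kappa z_c=n_c\Big(\frac{z_c+\mu}{z_c+\mu+\lambda}\Big)^2. \tag{7}$$
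A solution exists by continuity, since the left side is smaller than the right at $0$ and at least as large at $n_c/\kappa$. Put $t_c=z_c/n_c$.

The indicator vector of class $c$ is an eigenvector of $P$ with eigenvalue $n_c$, and of $Q$ with eigenvalue $z_c$. Both matrices vanish on the orthogonal complement of these vectors. So (7) says that $F(Q)=Q$. It also gives
$$\frac{\|R_QP\|}{\kappa}=\max_c\frac{n_c}{\kappa(z_c+\mu+\lambda)}=\max_c\frac{z_c(z_c+\mu+\lambda)}{(z_c+\mu)^2}\le1,$$
where the last step uses $\lambda\le\mu$. Now apply Lemma A.1 with $G=G_l$ and $H=Q$. $\square$

### A.2 Non-asymptotic results

*Proof of Theorem 4.4.* Write $k=U^\top U$, so that the columns $u_i$ of $U$ are unit vectors. Let $W=AU^\top$ have rows $w_c^\top$, and let $e_c$ be the $c$-th standard basis vector of $\mathbb R^K$. Then
$$\mathcal L(A,k)=\sum_{c=1}^K\ \sum_{i\text{ in class }c}\Big(\|e_c-Wu_i\|^2+\frac{\gamma}{n_c}\|w_c\|^2\Big).$$
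Fix $i$ in class $c$ and put $\tau=\langle w_c,u_i\rangle$. Keeping only coordinate $c$ of the first term, and applying Cauchy–Schwarz to the second, gives
$$\|e_c-Wu_i\|^2+\frac{\gamma}{n_c}\|w_c\|^2\ \ge\ (1-\tau)^2+\frac{\gamma}{n_c}\tau^2\ \ge\ \frac{\gamma}{n_c+\gamma}.$$
Equality holds throughout exactly when $w_c=\frac{n_c}{n_c+\gamma}u_i$ and $\langle w_{c'},u_i\rangle=0$ for all $c'\ne c$.

The feasible choice $U=Y$, $A=(YY^\top+\gamma I)^{-1}Y$ attains equality for every $i$, so every minimizer does too. At a minimizer, the unit vectors $u_i$ therefore coincide within each class and are orthogonal across classes. That is, $k=P$. $\square$
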